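\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Minimax Regret Lower Bound for Linear Bandits on $l_p$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{bg} state a regret lower bound of $d\sqrt n/(16\sqrt3)$ for linear bandits on $l_p$ balls, $1<p<\infty$. For $p\ge2$ we derive their theorem from Bayes' rule and the Cauchy--Schwarz inequality, with a better constant and no condition on the dimension. For every $1<p<2$ we show that their statement is false, and that the correct order is $d^{3/2-1/p}\sqrt n$ up to a logarithmic factor.
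\end{abstract}

\section{Introduction}
The standard proof of the $d\sqrt n$ lower bound on a ball is that of \citet[Theorem 24.2]{ls}. It bounds the regret by a sum of squares, stops each coordinate at a random time, computes the relative entropy of the stopped history, applies Pinsker's inequality and averages over pairs of parameters. \citet{bg} follow this plan, as do \citet{zhc} and \citet{jbic}. A second approach uses a Gaussian prior \citep{rt,zdv}, and so does not give a parameter of prescribed norm. The proof below uses no stopping time, divergence or covariance matrix. It rests on the inequality $\tanh^2u\le u\tanh u$.

Several ingredients are borrowed. Working with the posterior mean comes from the Gaussian-prior proofs. Revealing all signs but one and summing over coordinates is Assouad's device, applied to adaptive measurements by \citet{acd} and to bandits by \citet{shamir}. The $\tanh$ formula for a sign observed in Gaussian noise is classical \citep[see, e.g.,][]{gsv}. Our contribution is to combine them in the one-line estimate \eqref{eq:key}, which replaces the information-theoretic argument.

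\section{Key Result}
We use the model of \citet[Chapter 24]{ls}, on which \citet{bg} rely. In round $t=1,\dots,n$ a policy picks $x_t\in\cX$ using the past and an independent random seed. It observes $y_t=x_t^\top\theta+\eta_t$, where the $\eta_t$ are independent standard Gaussians. Its regret is
\[
\cR_n(\theta)=n\max_{x\in\cX}x^\top\theta-\E_\theta\sum_{t=1}^n x_t^\top\theta .
\]

\begin{theorem}
\label{thm:main}
Let $\cX=\{x\in\Real^d:\norm{x}_p\le c\}$ with $2\le p<\infty$ and $c>0$, and let $0<a<1$. For all $d,n\ge1$ and every policy, there is a $\theta\in\Real^d$ with
\[
\norm{\theta}_p^p=\Big(\frac ac\Big)^p\frac{d^2}{n^{p/2}}
\qquad\text{and}\qquad
\cR_n(\theta)\ge a(1-a)\,d\sqrt n .
\]
In particular, $a=1/(4\sqrt3)$ gives the conclusion of \citet{bg}:
\begin{equation}
\label{eq:bg}
\norm{\theta}_p^p=\frac{1}{(4\sqrt3\,c)^p}\frac{d^2}{n^{p/2}}
\qquad\text{and}\qquad
\cR_n(\theta)\ge\frac{d\sqrt n}{16\sqrt3}.
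\end{equation}
\end{theorem}

\begin{proof}
Draw $\theta$ uniformly from $\{\pm\Delta\}^d$, where $\Delta=ad^{1/p}/(c\sqrt n)$. Each such $\theta$ has the required norm, and the action $cd^{-1/p}\sign(\theta)\in\cX$ earns $ad/\sqrt n$ per round. So it suffices to show that $\E[x_t^\top\theta]\le a^2d/\sqrt n$ for every $t$. By conditioning on the seed, we may assume that $x_t$ is a function of $y_1,\dots,y_{t-1}$.

Write $y=(y_1,\dots,y_n)$ and $\theta_{-i}=(\theta_j)_{j\ne i}$. Define two functions of $(y,\theta_{-i})$:
\[
m_i=\E[\theta_i\mid y,\theta_{-i}],\qquad
S_i=\sum_{t=1}^n x_{ti}\Big(y_t-\sum_{j\ne i}x_{tj}\theta_j\Big).
\]
The density of $y$ given $\theta$ is proportional to $\exp\big(-\frac12\sum_t(y_t-x_t^\top\theta)^2\big)$. Since $\theta_i^2=\Delta^2$ for both signs, it depends on $\theta_i$ only through the factor $e^{\theta_iS_i}$. Bayes' rule therefore gives $m_i=\Delta\tanh(\Delta S_i)$. By $\tanh^2u\le u\tanh u$ and the tower property,
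\begin{equation}
\label{eq:key}
\E[m_i^2]\le\Delta^2\,\E[m_iS_i]=\Delta^2\,\E[\theta_iS_i]=\Delta^4\,\E\sum_{t=1}^n x_{ti}^2 .
\end{equation}
The last step holds because $S_i=\sum_t x_{ti}(x_{ti}\theta_i+\eta_t)$, and $\eta_t$ is centred and independent of $(\theta,x_t)$.

As $p\ge2$, H\"older's inequality gives $\norm{x}_2\le r:=cd^{1/2-1/p}$ on $\cX$. Summing \eqref{eq:key} over $i$ yields $\E\norm{m}_2^2\le\Delta^4r^2n$. Finally, $x_t$ is a function of $y$, so the tower property in each coordinate and Cauchy--Schwarz give
\[
\E[x_t^\top\theta]=\E[x_t^\top m]\le r\sqrt{\E\norm{m}_2^2}\le\Delta^2r^2\sqrt n=\frac{a^2d}{\sqrt n}. \qedhere
\]
\end{proof}

\begin{remark}
\citet{bg} assume $d\le(2cn^2)^{p/2}$ in their statement and $d\le(2nc^2)^{p/2}$ in their proof. Theorem~\ref{thm:main} needs neither. At their value of $a$ its constant is more than three times theirs, and $a=1/2$ gives $d\sqrt n/4$.
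\end{remark}

\begin{remark}[The statement is false for $p<2$]
\label{rem:false}
\citet{bg} also assert \eqref{eq:bg} for $1<p<2$. Their last lemma, $\norm{x}_2^2\le c^2d^{1-2/p}$ on $\cX$, then fails at $x=ce_1$ whenever $d\ge2$, and no other argument can fill the gap. To see this, fix $p\in(1,2)$ and let $q=p/(p-1)>2$. Take $c=1$ and $n=d^2$, so that both of their conditions on $d$ hold. Every $\theta$ with the norm in \eqref{eq:bg} satisfies $2d\norm{\theta}_q\le2d\norm{\theta}_p\le d^{2/p}$. For all these $\theta$ at once, the policy of Lemma~\ref{lemma:upper} has
\[
\cR_n(\theta)\le 8d^{3/2+1/q}\sqrt{(q-1)\log(2d^2)}+d^{2/p}=o(d^2)\qquad(d\to\infty).
\]
For large $d$ this is less than the value $d^2/(16\sqrt3)$ required by \eqref{eq:bg}.
\end{remark}

\begin{remark}[The correct order for $p<2$]
\label{rem:order}
Estimate \eqref{eq:key} still applies in this range. Let $c=1$ and $n\ge d^2$. Lemmas~\ref{lemma:lower} and~\ref{lemma:upper} show that the minimax regret over $\norm{\theta}_q\le1$ is $d^{1/2+1/q}\sqrt n=d^{3/2-1/p}\sqrt n$, up to constants depending on $p$ and a factor $\sqrt{\log(2n)}$. Other radii reduce to this one by the scaling $(x,\theta)\mapsto(x/c,c\theta)$.
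\end{remark}

\section{Conclusion}
The theorem of \citet{bg} holds exactly for $p\ge2$, where it follows from a second-moment bound on posterior means. The argument also applies to other action sets. Let $\cX$ be a compact subset of the centred Euclidean ball of radius $r$, and let $w=\E\max_{x\in\cX}x^\top\sigma$ for $\sigma$ uniform on $\{\pm1\}^d$. The same proof gives an average regret of at least $n\Delta w-n^{3/2}\Delta^2r^2$, which equals $(w/r)^2\sqrt n/4$ at $\Delta=w/(2r^2\sqrt n)$.

\appendix

\section{Appendix}

\subsection{Technical Lemmas for $1<p<2$}
These lemmas serve only Remarks~\ref{rem:false} and~\ref{rem:order}, and Theorem~\ref{thm:main} does not depend on them. Throughout, $1<p<2$, $q=p/(p-1)$ and $\cX$ is the unit $l_p$ ball. For $u\ne0$, the maximum of $x^\top u$ over $\cX$ is $\norm{u}_q$. It is attained at the point $x(u)$ with coordinates $\sign(u_i)|u_i|^{q-1}/\norm{u}_q^{q-1}$.

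The closest earlier work is \citet{epm}, who treat these balls when the noise is in the parameter and rewards are bounded. Formally setting every coordinate variance to one in their rate gives the exponent $1/2+1/q$ below. The policy in Lemma~\ref{lemma:upper} is a variant of their explore-then-commit policy and of that of \citet{zhc}. Lemma~\ref{lemma:smooth} is a form of the standard smoothness of the $l_q$ norm.

\begin{lemma}[Lower Bound]
\label{lemma:lower}
For every policy there is a $\theta\in\{\pm\frac12\sqrt{d/n}\}^d$ with $\cR_n(\theta)\ge\frac1{2q}\,d^{1/2+1/q}\sqrt n$.
\end{lemma}
\begin{proof}
Follow the proof of Theorem~\ref{thm:main} with $\Delta=\frac12\sqrt{d/n}$. The derivation of \eqref{eq:key} used neither the value of $\Delta$ nor $p\ge2$. Now $\norm{x_t}_2\le1$ and $|m_i|\le\Delta$, so
\[
\E\norm{m}_q^q\le\Delta^{q-2}\,\E\norm{m}_2^2\le\Delta^{q+2}n=\Delta^qd/4 .
\]
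By H\"older's and Jensen's inequalities,
\[
\E[x_t^\top\theta]=\E[x_t^\top m]\le\E\norm{m}_q\le4^{-1/q}\Delta d^{1/q}.
\]
The best action earns $\Delta d^{1/q}$, so the average regret is at least $(1-4^{-1/q})\,n\Delta d^{1/q}$. By convexity $4^{-u}\le1-u$ on $[0,\frac12]$, and hence $1-4^{-1/q}\ge1/q$.
\end{proof}

\begin{lemma}[Upper Bound]
\label{lemma:upper}
For $n\ge d$ there is a policy such that, for every $\theta\in\Real^d$,
\[
\cR_n(\theta)\le8B+2d\norm{\theta}_q,\qquad\text{where } B=d^{1/2+1/q}\sqrt{(q-1)\,n\log(2n)} .
\]
\end{lemma}
\begin{proof}
A \emph{sweep} plays $e_1,\dots,e_d$ in order. Let $Y_k\in\Real^d$ be the sum of the reward vectors of the first $k$ sweeps, with $Y_0=0$. The policy sweeps until time runs out or a completed sweep gives $\norm{Y_k}_q\ge B/d$. In the second case it commits to $x(Y_k)$ for all remaining rounds.

Let $Z$ be the largest of the numbers $k^{-1/2}\big|\sum_{l=0}^{k-1}\eta_{ld+i}\big|$ over $1\le k\le n/d$ and $1\le i\le d$. After $k$ completed sweeps,
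\begin{equation}
\label{eq:noise}
\norm{Y_k-k\theta}_q\le d^{1/q}\sqrt k\,Z .
\end{equation}
Since $Z$ is the largest modulus of at most $n$ standard Gaussians, Jensen's inequality gives $e^{\E[Z^2]/4}\le\E[e^{Z^2/4}]\le\sqrt2\,n$. Thus $\E[Z^2]\le4\log(2n)$ and $\E[Z]\le2\sqrt{\log(2n)}$.

Let $\tau$ be the number of sweeps begun. Then $\tau-1\le n/d$ and $\norm{Y_{\tau-1}}_q<B/d$, so \eqref{eq:noise} gives
\[
(\tau-1)\norm{\theta}_q\le B/d+d^{1/q}\sqrt{n/d}\;Z .
\]
Each sweep costs at most $2d\norm{\theta}_q$. The expected regret of all sweeps is therefore at most
\[
2d\norm{\theta}_q+2B+2d^{1/2+1/q}\sqrt n\,\E[Z]\le2d\norm{\theta}_q+6B .
\]

If the policy commits, apply Lemma~\ref{lemma:smooth} with $u=Y_\tau$ and $v=\tau\theta$, and divide by $\tau$. By \eqref{eq:noise}, each remaining round costs
\[
\norm{\theta}_q-x(Y_\tau)^\top\theta
\le\frac{(q-1)\norm{Y_\tau-\tau\theta}_q^2}{2\tau\norm{Y_\tau}_q}
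\le\frac{(q-1)\,d^{1+2/q}Z^2}{2B}.
\]
In expectation these rounds contribute at most $2(q-1)d^{1+2/q}n\log(2n)/B=2B$.
\end{proof}

\begin{lemma}[Smoothness]
\label{lemma:smooth}
For $u,v\in\Real^d$ with $u\ne0$,
\[
\norm{v}_q-x(u)^\top v\le\frac{(q-1)\norm{v-u}_q^2}{2\norm{u}_q}.
\]
\end{lemma}
\begin{proof}
The function $F=\frac12\norm{\cdot}_q^2$ is continuously differentiable, and $\nabla F(u)=\norm{u}_q\,x(u)$. For $z\ne0$ and $h\in\Real^d$, H\"older's inequality gives
\begin{align*}
h^\top\nabla^2F(z)\,h
&=(q-1)\norm{z}_q^{2-q}\sum_{i=1}^d|z_i|^{q-2}h_i^2-(q-2)\big(x(z)^\top h\big)^2\\
&\le(q-1)\norm{h}_q^2 .
\end{align*}
The segment from $u$ to $v$ meets the origin at most once, so integrating along it yields
\[
F(v)\le F(u)+\nabla F(u)^\top(v-u)+\tfrac{q-1}2\norm{v-u}_q^2 .
\]
Since $\nabla F(u)^\top u=2F(u)$, it follows that
\[
\norm{u}_q\norm{v}_q\le F(u)+F(v)\le\norm{u}_q\,x(u)^\top v+\tfrac{q-1}2\norm{v-u}_q^2 .
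\]
Dividing by $\norm{u}_q$ completes the proof.
\end{proof}

\end{document}
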